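# Detection Limits for Model Order Selection in Compound-Gaussian Noise with an Unstructured Scatter Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count a bounded number of Gaussian sources in compound-Gaussian noise with i.i.d. textures $\tau$, when the dimension $m$ and the sample size $N$ satisfy $m/N\to c\in(0,1)$. The scatter matrix is unknown and arbitrary, and there are no noise-only data. We find the smallest signal-to-noise ratio (SNR) $\theta$ that allows consistent counting in three regimes of the texture distribution function $F$. If $F$ is regularly varying at zero with index $\nu\in(0,2)$, counting is possible if and only if $\theta\gg\sqrt N F^{-1}(1/N)$. For $K$-distributed noise this scale is $N^{1/2-1/\nu}$, and knowing the scatter matrix and the textures would not lower it. If $F(x)\sim\beta x^2$, there is a sharp threshold at $\theta^2=c/((1-c)\beta\log N)$. If $1/\tau$ has mean $\mu$ and finite variance $\sigma^2>0$, there is a sharp threshold at $\theta\sigma/(1+\theta\mu)=\sqrt{c/(1-c)}$. The limits are attained by explicit procedures built on Tyler's estimator, and the lower bounds apply to all estimators.

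## I. Introduction

An eigenvalue rule for counting sources needs information about the noise correlation. In large dimensions, the noise has been assumed white [2], learned from noise-only samples [5], [6], or assumed Toeplitz and estimated from the observations [3], [4]. Terreaux, Jay, Pascal and Ovarlez [1] follow the last route for complex elliptically symmetric (CES) noise. They whiten with a Toeplitz-rectified estimate and then threshold the eigenvalues of Maronna's or Tyler's estimator. They note that the Toeplitz model is only approximate for their EEG data. They ask for a treatment of non-Toeplitz noise, and of the spiked CES model with unknown scatter.

In Gaussian noise some such information is indispensable, because a source can be absorbed into the noise covariance. In the model of [1], however, the texture multiplies the noise and leaves the sources untouched. Snapshots with a small texture, which we call *quiet*, contain relatively more signal than the others. We show that this contrast can replace the structural assumption, and we determine how weak the sources may then be.

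The closest results on unequal noise levels are the optimally weighted PCA of Hong et al. [7] and the limits of Behne and Reeves [8]. Both take uncorrelated noise with finitely many known variances, and their thresholds are of constant order. For an unknown covariance with Gaussian noise-only samples, the eigenvalue threshold is given in [5], and invariant tests below it are studied in [6]. These results cover neither an unstructured scatter without noise-only data nor the vanishing thresholds found here.

**Contributions.** All results concern a bounded number of Gaussian sources, Gaussian speckle, i.i.d. textures and $0<c<1$.

1. When $1/\tau$ has a regularly varying tail of index $\nu<2$, we find the exact order of the detection limit (Theorems 1 and 2). It vanishes polynomially, and it has the same order as for an oracle that knows the scatter and the textures.
2. When $1/\tau$ has finite variance, or $F(x)\sim\beta x^2$, we find the limit with its constant (Theorems 3 and 4). The minimax error tends to zero above it and stays bounded away from zero below it.
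3. For $\nu<2$ there is a polynomially wide range of SNRs in which the sources can be counted, although Tyler's estimator has no isolated large eigenvalue even after exact whitening (Proposition 1).

Several ideas are borrowed. Comparing two scatter matrices underlies invariant coordinate selection [9] and source separation by nonstationarity [10]. That robust weights estimate the textures is known from [2], [13]. Counting the negative eigenvalues of a tuned matrix recalls the Bethe Hessian [14]. Lemma S-3 adapts the barrier method of [15], [16]. The lower bounds use truncated second moments, as in [17], and the Hunt–Stein theorem. Complete proofs are in the Supplementary Material.

*Notations:* $A^H$ is the Hermitian transpose, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the Loewner order. The average of $v_1,\dots,v_N$ is $\langle v\rangle$. The letters $K$ and $\gamma$ denote positive constants that may change from line to line. We write $A\asymp_P B$ if $\Lambda^{-1}B\preceq A\preceq\Lambda B$ for some $\Lambda=O_P(1)$. "W.h.p." means with probability tending to one.

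## II. Model and Assumptions

The observations are
$$y_i=Ms_i+\sqrt{\tau_i}\,C^{1/2}x_i\in\mathbb C^m,\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1 (Large-dimensional regime).** $c_N=m/N\to c\in(0,1)$.

**Assumption 2 (Sources and speckle).** The variables $s_i\sim\mathcal{CN}(0,\Gamma)$, $x_i\sim\mathcal{CN}(0,I_m)$ and $\tau_i$ are all independent. The matrix $C$ is positive definite and otherwise arbitrary. The model order is $p=\operatorname{rank}(M\Gamma M^H)\le p_{\max}$, where $p_{\max}\ge1$ is fixed.

**Assumption 3 (Texture).** The $\tau_i>0$ have a common, fixed distribution function $F$. With $\xi_i=1/\tau_i$, one of the following holds.

- **(H)** $F$ is regularly varying at zero with index $\nu\in(0,2)$. We put $a_N=1/F^{-1}(1/N)$.
- **(B)** $F(x)\sim\beta x^2$ as $x\to0$, with $\beta>0$. We put $\mu=\mathbb E\xi$ and $\sigma_N^2=\beta\log N$.
- **(L)** $\xi$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We put $\sigma_N=\sigma$.

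These are the heavy, borderline and light cases for the inverse texture. No condition is placed on large textures or on the source signatures.

The SNRs $\theta_1\ge\dots\ge\theta_p>0$ are the nonzero eigenvalues of $C^{-1}M\Gamma M^H$. They may depend on $N$ and may be unbounded. Let $\mathcal M(\theta)$ contain all models (1) whose SNRs are at least $\theta$, including those with $p=0$. The minimax error is
$$\mathcal R_N(\theta)=\inf_{\hat p}\ \sup_{\mathcal M(\theta)}\ \mathbb P(\hat p\ne p).$$
The infimum allows knowledge of $F$, but the two procedures below do not use it.

Both procedures start from Tyler's estimator and its texture estimates:
$$\hat\Sigma_T=\frac1N\sum_{i=1}^N\frac{y_iy_i^H}{\hat\tau_i},\qquad \hat\tau_i=\frac1m\,y_i^H\hat\Sigma_T^{-1}y_i. \tag{2}$$
For $N>m$, a solution exists almost surely and is unique up to scale [11], [12]. The scale affects neither procedure.

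## III. Heavy Inverse Textures: Correlating the Quiet Snapshots

### A. Whitening and Selection

Let $I_0$ contain the first $N_0=\lceil(N+m)/2\rceil$ indices. Form two disjoint blocks $I_1,I_2$ of size $\lfloor(N-N_0)/2\rfloor$ from the others. Compute $\hat\Sigma_T$ from $I_0$ alone, and define $\hat\tau_i$ on $I_1\cup I_2$ by the second formula in (2). For an integer $q$, let $J_l$ contain the $q$ indices of $I_l$ with the smallest $\hat\tau_i$.

### B. Model Order Selection

Define the $q\times q$ cross-correlation matrix
$$\hat\Psi=\left[\frac{y_i^H\hat\Sigma_T^{-1}y_j}{m\sqrt{\hat\tau_i\hat\tau_j}}\right]_{i\in J_1,\ j\in J_2}.$$
Let $\hat p_q$ be the number of its singular values above $q/\sqrt N$. The relevant SNR scale is
$$\theta_N^\circ=\sqrt N\,F^{-1}(1/N)=N^{1/2-1/\nu+o(1)}.$$

**Theorem 1 (Counting at vanishing SNR).** *Under Assumptions 1, 2 and 3(H), if $\theta_N/\theta_N^\circ\to\infty$, then*
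$$\lim_{q\to\infty}\ \limsup_{N\to\infty}\ \sup_{\mathcal M(\theta_N)}\mathbb P(\hat p_q\ne p)=0.$$
*In particular, $\mathcal R_N(\theta_N)\to0$.*

*Proof outline.* The matrix $\hat\Psi$ is the sum of a matrix of rank $p$ and a noise term of order $N^{-1/2}$. The first dominates once the quietest snapshots satisfy $\theta_p/\tau_i\gg\sqrt N$. See Section S-B.

### C. Lower Bound

**Theorem 2 (Optimality of the scale).** *Under Assumptions 1, 2 and 3(H), $\liminf_N\mathcal R_N(t\theta_N^\circ)>0$ for every fixed $t>0$, and*
$$\lim_{t\to0}\ \liminf_N\ \mathcal R_N(t\theta_N^\circ)\ge\tfrac12 .$$
*This remains true if $C=I$ is known and the textures are revealed.*

*Proof outline.* We bound the second moment of the likelihood ratio after truncating the amplitudes in the quietest snapshots. See Section S-B.

Thus $\mathcal R_N(\theta_N)\to0$ if and only if $\theta_N/\theta_N^\circ\to\infty$. No constant multiple of $\theta_N^\circ$ is enough.

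## IV. Light and Borderline Inverse Textures: A Tyler–Maronna Pencil

### A. A Second Scatter Matrix

Now use all $N$ snapshots in (2). Let $\hat\mu$ and $\hat\sigma$ be the empirical mean and standard deviation of the $1/\hat\tau_i$. Put
$$\hat\rho=\sqrt{\frac{c_N}{1-c_N}}\,\frac{\hat\mu}{\hat\sigma},\qquad \hat h_i=1-\hat\rho+\frac{\hat\rho}{\hat\mu\hat\tau_i},\qquad \hat\Sigma_M=\frac1N\sum_i\frac{y_iy_i^H}{\hat h_i\hat\tau_i}. \tag{3}$$
The weight $1/(\hat h_i\hat\tau_i)$ is proportional to $1/(\hat\tau_i+\text{const})$. So $\hat\Sigma_M$ is one step of the Maronna iteration used in [1], with a constant chosen from the data.

### B. Model Order Selection

Put $\varepsilon_N=(\log N)^2/\sqrt N$. Set $\hat p=0$ if $\hat\rho\ge1$, and otherwise set
$$\hat p=\#\{\text{eigenvalues of }\hat\Sigma_T^{-1}\hat\Sigma_M\text{ below }1-c_N-\varepsilon_N\}. \tag{4}$$
The detectability of a source is measured by
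$$\Delta_N(\theta)=\frac{\theta\sigma_N}{1+\theta\mu}.$$

**Theorem 3 (Counting above the threshold).** *Suppose that Assumptions 1 and 2 hold, together with either 3(B), or 3(L) and $(1-c)\sigma^2>c\mu^2$. Along any sequence of models, $\hat p\le p$ w.h.p. If $\liminf\Delta_N(\theta_r)^2>c/(1-c)$ for some $r\le p$, then also $\hat p\ge r$ w.h.p. Hence*
$$\liminf\Delta_N(\theta_N)^2>\frac{c}{1-c}\quad\Longrightarrow\quad\mathcal R_N(\theta_N)\to0.$$

*Proof outline.* The noise eigenvalues stay above $1-c_N$, up to an error smaller than $\varepsilon_N$. The tuning (3) makes the Schur complement of a source change sign exactly at the threshold. See Section S-C.

### C. Lower Bound

**Theorem 4 (Impossibility below the threshold).** *Under Assumptions 1, 2 and either 3(B) or 3(L),*
$$\limsup\Delta_N(\theta_N)^2<\frac{c}{1-c}\quad\Longrightarrow\quad\liminf\mathcal R_N(\theta_N)>0.$$
*This remains true if the textures are revealed.*

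*Proof outline.* The Hunt–Stein theorem does not apply to the full linear group, so we use the triangular group. A prior on the source direction offsets the resulting asymmetry. The problem becomes that of detecting one anisotropic vector in a random subspace. See Section S-D.

## V. Examples and Comparisons

For textures with mean one, Theorems 1–4 give the following limits.

| Texture | Detection limit for $\theta$ |
|---|---|
| Gamma, shape $\nu<2$ | of order $N^{1/2-1/\nu}$ |
| Gamma, shape $\nu=2$ | $\sqrt{c/(2(1-c)\log N)}$ |
| Gamma, shape $\nu>2$, with $1/c>\nu-1$ | $\frac{\nu-1}{\nu}\Big(\sqrt{\frac{1-c}{c(\nu-2)}}-1\Big)^{-1}$ |
| Inverse gamma, shape $\alpha>1$, with $1/c>\alpha+1$ | $\frac{\alpha-1}{\alpha}\Big(\sqrt{\frac{1-c}{c\alpha}}-1\Big)^{-1}$ |

In the last two rows, no SNR suffices if the condition on $1/c$ is strictly reversed. This happens in the inverse-gamma experiment of [1], with $\alpha=10$ and $c=0.45$, so some information on $C$ is necessary there. For the $K$-distributed noise of [1], with $\nu=1/2$, none is needed, and the limit is of order $N^{-3/2}$.

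**Proposition 1 (Counting without an isolated eigenvalue).** *Under Assumptions 1 and 2, suppose that $\theta_1\langle\xi\rangle\to0$ in probability.*

1. *Tyler's estimator of the exactly whitened data $C^{-1/2}y_i$, normalized to trace $m$, has largest eigenvalue at most $(1+\sqrt c)^2+o_P(1)$.*
2. *If $C=I$, $p=1$ and the unit signature $v$ is uniformly random, every unit-vector estimator satisfies $|\hat v^Hv|\to0$ in probability.*

The proof is in Section S-E. For gamma textures with $\nu<1$, Theorem 1 and Proposition 1 both apply when $N^{1/2-1/\nu}\ll\theta_p\le\theta_1\ll N^{1-1/\nu}$. For $1<\nu<2$, the upper end of this range is $1$.

**Remark 1.** The regime need not be known. Use (4) if $\hat\sigma/\hat\mu\le\log N$, and $\hat p_q$ otherwise. Section S-E shows that this choice is correct w.h.p.

## VI. Conclusion

In the three texture regimes considered, the law of the inverse texture determines whether sources can be counted under an arbitrary scatter matrix, and at what SNR. The results are asymptotic. The margins $q/\sqrt N$ and $\varepsilon_N$ were chosen for the proofs and have not been calibrated for finite samples. We have not treated the critical point of Theorems 3 and 4, the exact limiting error at $t\theta_N^\circ$, non-Gaussian speckle, or $c\ge1$.

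---

# Supplementary Material

It suffices to treat an arbitrary sequence of models with $p$ fixed.

## S-A. Preliminaries and Tyler's Weights

We use three standard facts [20], [21].

- **(G1)** If $X$ is standard Gaussian of size $n\times n'$, with $n/n'\le c'<1$, then $\gamma n'I\preceq XX^H\preceq Kn'I$ with probability at least $1-e^{-\gamma n'}$ for large $n'$.
- **(G2)** For standard Gaussian $x$ and fixed Hermitian $A$, we have $|x^HAx-\operatorname{tr}A|\le K(\sqrt{\log N}\|A\|_F+\log N\|A\|)$ with probability at least $1-N^{-3}$. If $A\succeq0$ is nonzero, then $\mathbb P(x^HAx\le\delta\operatorname{tr}A)\le3\delta$.
- **(G3)** A function of an $N\times N$ Haar unitary matrix that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-\gamma Nt^2}$.

In case (H), consider a block of about $\delta N$ indices, with $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$. Poisson convergence and Karamata's theorem [22] give the following.

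- **(H1)** The variables $\xi_{(r)}/a_N$ converge jointly to $(\delta/\Gamma_r)^{1/\nu}$, where the $\Gamma_r$ are the arrival times of a unit Poisson process.
- **(H2)** The block sum is $\asymp_P\Xi_N:=a_N+N\,\mathbb E[\xi;\xi\le a_N]$. Moreover, $\Xi_N\le N^{1/2-\gamma}a_N$ for large $N$.
- **(H3)** $N\,\mathbb E[\xi^2;\xi\le xa_N]/a_N^2\to\nu x^{2-\nu}/(2-\nu)$.

In cases (B) and (L), let $\mu_N$ and $\varsigma_N$ be the empirical mean and standard deviation of the $\xi_i$. Then
$$\mu_N-\mu=O_P\Big(\frac{\sigma_N}{\sqrt N}\Big),\qquad \frac{\varsigma_N}{\sigma_N}=1+o_P(1),\qquad \max_i\xi_i=O_P(\sqrt N), \tag{S1}$$
$$\max_i\xi_i=o_P(\sigma_N\sqrt N),\qquad \sigma_N^{-2}\big\langle\xi^2\min(1,\varepsilon_N\xi)\big\rangle=o_P(1). \tag{S2}$$
In case (L) these follow from the finite second moment. In case (B), truncate at $\sqrt{N\log N}$, which changes no term w.h.p. Then use $\mathbb E[\xi^2;\xi\le u]\sim2\beta\log u$ and $\mathbb E[\xi^k;\xi\le u]=O(u^{k-2})$ for $k=3,4$. After truncation, the last expression in (S2) has mean $O(\log\log N/\log N)$.

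**Canonical form.** Both procedures are invariant under invertible linear maps of $\mathbb C^m$. We may therefore take $C=I$ and $M\Gamma M^H=\operatorname{diag}(0,\dots,0,\theta_1,\dots,\theta_p)$. Write
$$z_i=\frac{y_i}{\sqrt{\tau_i}}=\binom{x_i}{g_i},\qquad Z=\binom XG,$$
where $x_i$ now has dimension $m_0=m-p$. Given the textures, all entries are independent, $X$ is standard Gaussian, and $G_{ki}\sim\mathcal{CN}(0,1+\theta_k\xi_i)$.

Scale Tyler's estimator so that the weights $w_i=\tau_i/\hat\tau_i$ have maximum one. Put $W=\operatorname{diag}(w_i)$ and $e_i=1-w_i$. Equation (2) becomes
$$N\hat\Sigma_T=ZWZ^H,\qquad w_iz_i^H(ZWZ^H)^{-1}z_i=c_N. \tag{S3}$$

**Lemma S-1.** *Let $V$ have full row rank and columns $v_i$, and let $P$ be the projection onto its row space. Suppose that $0<w_i\le1$ and $VWV^H\succeq\gamma VV^H$. Put $\lambda_i=w_iv_i^H(VWV^H)^{-1}v_i$. Then*
$$e_iP_{ii}(1-P_{ii})\le P_{ii}-\lambda_i+\frac2\gamma\sum_{j\ne i}e_j|P_{ij}|^2.$$

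*Proof.* We may assume $VV^H=I$. Let $E=\sum_{j\ne i}e_jv_jv_j^H$ and $\pi=v_i^H(I-E)^{-1}v_i\in[P_{ii},1]$. Since $(I-E)^{-1}\preceq I+E/\gamma$,
$$\pi-P_{ii}\le\gamma^{-1}\sum_{j\ne i}e_j|P_{ij}|^2.$$
The Sherman–Morrison formula gives $\lambda_i=w_i\pi/(1-e_i\pi)\le\pi-e_i\pi(1-\pi)$. The last expression has derivative at most $2$ in $\pi$. Comparing it with its value at $P_{ii}$ proves the claim. ∎

**Lemma S-2.** *Put $\eta_N=(\log N)^{3/2}/\sqrt N$.*

1. *For any textures and SNRs, w.h.p. there are $\ell_i\ge0$ with $\sum_i\ell_i=p$ and $e_i\le K(\eta_N+\ell_i)$ for all $i$. In particular, at most a constant number $n_0$ of weights are below $1/2$.*
2. *In cases (B) and (L), $\max_ie_i=O_P(\eta_N)$.*

*Proof.* Let $P$ project onto the row space of $X$. Each $P_{ii}$ is Beta$(m_0,N-m_0)$. The rest of row $i$ is $\sqrt{P_{ii}(1-P_{ii})}$ times a uniform unit vector. Beta, binomial and chi-square tail bounds, followed by union bounds, give the following w.h.p., for any fixed small $s>0$ and all $i$:

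- (a) $|P_{ii}-c_N|\le K\sqrt{\log N/N}$, and $|P_{ij}|^2\le K\log N/N$ for $j\ne i$;
- (b) at most $KsN$ indices $j$ satisfy $N|P_{ij}|^2<s$;
- (c) $\sum_{j\in J\setminus\{i\}}|P_{ij}|^2\le K's\log(1/s)$ whenever $|J|\le KsN$;
- (d) deleting any $2KsN$ columns of $X$ leaves a Gram matrix $\succeq\gamma XX^H$.

For (d), the probability in (G1) beats the number of deleted sets when $s$ is small. The constants do not depend on $s$.

Put $\lambda_i=w_ix_i^H(XWX^H)^{-1}x_i$ and $\ell_i=c_N-\lambda_i$. The row space of $X$ lies in that of $Z$, so (S3) gives $\ell_i\ge0$. Taking traces gives $\sum_i\ell_i=p$.

Choose $i_0$ with $w_{i_0}=1$. The inequality $(I-E)^{-1}\succeq I+E$ yields
$$\sum_je_j|P_{i_0j}|^2\le\lambda_{i_0}-P_{i_0i_0}\le K\sqrt{\log N/N}.$$
Let $J=\{j:N|P_{i_0j}|^2<s\}$. Then $\sum_{j\notin J}e_j\le Ks^{-1}\sqrt{N\log N}$. By (b) and (d), $XWX^H\succeq(\gamma/2)XX^H$. Lemma S-1 now gives
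$$e_i\le K_1\Big(\ell_i+\sqrt{\log N/N}+\sum_{j\ne i}e_j|P_{ij}|^2\Big),$$
with $K_1$ independent of $s$.

Let $e_*=\max_i(e_i-K_1\ell_i)_+$. By (a), the indices outside $J$ contribute at most $Ks^{-1}\eta_N$ to the sum. By (a) and (c), those in $J$ contribute at most $K's\log(1/s)e_*+K\log N/N$. Fix $s$ so that $K_1K's\log(1/s)\le1/2$. Then $e_*\le K\eta_N$, which proves part 1.

For part 2, normalize each row of $G$ to have total variance one, and call the result $\tilde G$. By (S1), each entry has variance at most
$$\alpha_N=\max\Big(\frac1N,\frac{\max_i\xi_i}{\sum_i\xi_i}\Big)=O_P(N^{-1/2}).$$
Condition on $P$. A mean and variance computation gives $\tilde G(I-P)\tilde G^H\to(1-c)I_p$. The entries of $\tilde G(I-P)$ are Gaussian with variance at most $\alpha_N$.

Let $\tilde P$ project onto the row space of $Z$. Then $\tilde P-P$ projects onto the row space of $\tilde G(I-P)$, so its entries are uniformly $O_P(\log N/\sqrt N)$. By (a), the same holds for the entries of $\tilde P-c_NI$.

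The principal submatrix of $\tilde P$ on the at most $n_0$ indices with $w_i<1/2$ thus has norm at most $c+o_P(1)$. It follows that $ZWZ^H\succeq\gamma ZZ^H$ w.h.p. Apply Lemma S-1 to $Z$, with $\lambda_i=c_N$, and insert part 1 in the sum. This proves part 2. ∎

## S-B. Proofs of Theorems 1 and 2

### S-B.1. Proof of Theorem 1

Here $X,G,W$ refer to the training block $I_0$, whose aspect ratio tends to $c'=2c/(1+c)<1$. Put
$$S=ZWZ^H,\qquad A_k=\sum_{j\in I_0}(1+\theta_k\xi_j),\qquad A=\operatorname{diag}(A_k).$$
All factors hidden in $O_P$ and $\asymp_P$ are tight uniformly in $q$, with $N\to\infty$ first.

*Step 1: $S\asymp_P\operatorname{diag}(NI_{m_0},A)$.* The upper bound follows from $S\preceq2\operatorname{diag}(XX^H,GG^H)$, (G1) and Markov's inequality.

For the lower bound, consider a fixed $\Omega\subset I_0$ that omits at most $n_0$ indices. The row space of $X_\Omega$ is uniform and independent of $G_\Omega$. By (G3), with probability at least $1-e^{-\gamma N}$, each vector in the row space of $G_\Omega$ has at most a fraction $(1+c')/2$ of its squared norm in that of $X_\Omega$. With (G1), this gives
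$$Z_\Omega Z_\Omega^H\succeq\gamma\operatorname{diag}(NI,G_\Omega G_\Omega^H).$$
A union bound covers all $O(N^{n_0})$ choices of $\Omega$. By Lemma S-2, it covers $\Omega=\{j:w_j\ge1/2\}$.

Sort $I_0$ by decreasing $\xi_j$ and deal the indices cyclically into $n_0+1$ groups. The set $\Omega$ contains at least one whole group. In any group, the sum of $1+\theta_k\xi_j$ without its $p-1$ largest terms is $\asymp_PA_k$. Indeed, it is at least $1/(n_0+1)$ times the full sum with a bounded number of top terms removed, and (H1) controls the removed terms.

Restrict $A^{-1/2}G$ to one group. Given the other rows, the squared distance of row $k$ from their span is a Gaussian quadratic form with mean $\asymp_P1$. By (G2), its reciprocal is $O_P(1)$. These reciprocals sum to the trace of the inverse Gram matrix. Thus $G_\Omega G_\Omega^H\succeq A/O_P(1)$, which completes Step 1.

*Step 2: selection.* For $i\in I_1\cup I_2$, put $n_i^2=z_i^HS^{-1}z_i$, so that $\hat\tau_i$ is proportional to $\tau_in_i^2$. Given the textures,
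$$\mathbb E\sum_{i\in I_1\cup I_2}g_i^HA^{-1}g_i\le p\Big(1+\frac{\sum_{I_1\cup I_2}\xi_i}{\sum_{I_0}\xi_j}\Big)=O_P(1)$$
by (H2). Also, $\|x_i\|^2/m\to1$ uniformly. Step 1 gives $n_i\asymp_P1$ uniformly in $i$.

Let $T_l$ contain the $\lceil q^{3/2}\rceil$ truly quietest indices of $I_l$. By (H1), the ratios $\xi_{(p)}/\xi_{(q+1)}$ and $\xi_{(q)}/\xi_{(\lceil q^{3/2}\rceil)}$ diverge in probability as $N\to\infty$ and then $q\to\infty$. In this limit, with probability tending to one, $J_l$ is contained in $T_l$ and contains the $p$ quietest indices of $I_l$.

*Step 3: noise.* Let $S_0=XWX^H$, and let $S_1$ be its Schur complement in $S$. Block inversion gives
$$z_i^HS^{-1}z_j=x_i^HS_0^{-1}x_j+r_i^HS_1^{-1}r_j,\qquad r_i=g_i-GWX^HS_0^{-1}x_i. \tag{S4}$$
The second term defines a matrix of rank at most $p$.

The sets $T_l$ depend only on the textures. Given $S_0$ and $X_{T_2}$, the matrix $X_{T_1}^HS_0^{-1}X_{T_2}$ is distributed as a square standard Gaussian matrix of size $|T_1|$ times a matrix of norm $\|S_0^{-1}X_{T_2}\|=O_P(N^{-1/2})$. Its norm is therefore $O_P(q^{3/4}/\sqrt N)$.

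Dividing (S4) by $n_in_j$, we see that $\hat\Psi$ is within $O_P(q^{3/4}/\sqrt N)$ of a matrix of rank at most $p$. Hence $\hat p_q\le p$ with probability tending to one in the iterated limit.

*Step 4: signal.* Let $R_l$ be the $p\times p$ matrix whose columns are the $r_i$ for the $p$ quietest indices of $I_l$. Condition on everything except their $g_i$. The entries of $A^{-1/2}R_l$ are then independent Gaussians, possibly with nonzero means. Their variances are at least
$$v_N=\frac{\xi_{(p)}}{N_0/\theta_p+\sum_{I_0}\xi_j},$$
where $\xi_{(p)}$ is the smaller of the two blocks' $p$th largest values.

The distance of a row from the span of the others is the modulus of a complex Gaussian with variance at least $v_N$. As in Step 1, $\sigma_{\min}(A^{-1/2}R_l)^2\ge v_N/O_P(1)$. Since $S_1\preceq O_P(1)A$, the low-rank part of $\hat\Psi$ has $p$th singular value at least $v_N/O_P(1)$. By (H1) and (H2),
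$$\frac1{\sqrt N\,v_N}=O_P\Big(\frac{\theta_N^\circ}{\theta_p}+\frac{\Xi_N}{\sqrt Na_N}\Big)=o_P(1).$$
Weyl's inequality gives $\hat p_q\ge p$ with probability tending to one in the iterated limit. ∎

### S-B.2. Proof of Theorem 2

Take $C=I$. Compare $p=0$ with one source of SNR $\theta=t\theta_N^\circ$ and uniformly random unit signature $v$. Reveal the textures. Under the alternative, $z_i=x_i+\sqrt{\theta\xi_i}\,s_iv$, where $x_i\in\mathbb C^m$ and the scalars $s_i$ are standard Gaussian. Put $D_i=\theta\xi_i/\sqrt m=tc_N^{-1/2}\xi_i/a_N$.

For an event $\mathcal E$ determined by $(\tau,s)$, let $L_{\mathcal E}$ be the likelihood ratio with the integral over $s$ restricted to $\mathcal E$. Expanding the exponential shows that $\mathbb E\exp(2\operatorname{Re}(\zeta v^Hv'))\le\exp(|\zeta|^2/m)$ for independent uniform $v,v'$. Hence
$$\mathbb E_0L_{\mathcal E}^2\le\mathbb E\Big[\exp\Big(\Big|\sum_iD_is_i\bar s_i'\Big|^2\Big);\ (\tau,s)\in\mathcal E,\ (\tau,s')\in\mathcal E\Big], \tag{S5}$$
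where $s'$ is an independent copy of $s$.

Let $T=\{i:D_i>x\}$. By (H3) and (H1), we can choose $x$ small and then $K$ large so that
$$\mathcal E=\Big\{\sum_{i\notin T}D_i^2|s_i|^2\le\tfrac14,\quad\sum_{i\in T}D_i|s_i|^2\le K\Big\}$$
has probability at least $3/4$ for large $N$.

In (S5), the sum over $T$ has modulus at most $K$ by Cauchy–Schwarz. Given $s$, the remaining sum is centered Gaussian with variance at most $1/4$. Therefore $\mathbb E_0L_{\mathcal E}^2\le2e^{2K^2}$. A test of level $\alpha$ has power at most $1/4+\sqrt{2\alpha}\,e^{K^2}$, which proves the first claim.

For small $t$, take instead $\mathcal E=\{\sum_iD_i^2|s_i|^2\le t\}$. The sum is $t^2O_P(1)$, so $\mathbb P(\mathcal E)\to1$ as $N\to\infty$ and then $t\to0$. Now (S5) is at most $1/(1-t)$, while $\mathbb E_0L_{\mathcal E}=\mathbb P(\mathcal E)$. The total variation distance between the hypotheses tends to zero in this limit. This proves the second claim. ∎

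## S-C. Proof of Theorem 3

**Lemma S-3.** *Let $N'\in\{N-1,N\}$ and $B=\operatorname{diag}(b_1,\dots,b_{N'})$, with $0<b_i\le K_0$ and $\sum_ib_i^{-1}\le N$. Let $U$ be a Haar $N'\times n$ isometry. With probability at least $1-N^{-3}$, the number*
$$\lambda_N=\frac{N'-n}{N}-K\sqrt{\frac{\log N}N}$$
*satisfies $U^HBU\succ\lambda_NI$ and $\operatorname{tr}(U^HBU-\lambda_N)^{-1}\le N+\sqrt N$. Here $K$ depends only on $K_0$.*

*Proof.* We compress $B$ to $N'-n$ successive uniform hyperplanes.

Consider one compression $A\to A'$ and a level $y<\lambda_{\min}(A)$. Let $a_j$ be the eigenvalues of $(A-y)^{-1}$, with sum $\phi$. For independent standard exponentials $E_j$,
$$\operatorname{tr}(A'-y)^{-1}\overset d=\phi-\frac{\sum_ja_j^2E_j}{\sum_ja_jE_j}.$$
Size-biasing an exponential adds an independent copy $E'$. By Jensen's inequality,
$$\mathbb E\frac{E_j}{\sum_la_lE_l}=\mathbb E\frac1{\sum_la_lE_l+a_jE'}\ge\frac1{\phi+a_j}.$$
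Consequently,
$$\mathbb E\operatorname{tr}(A'-y)^{-1}\le\phi-\sum_j\frac{a_j^2}{\phi+a_j}=\operatorname{tr}(A-y+\phi^{-1})^{-1}. \tag{S6}$$

Put $\delta=(N+2\sqrt N)^{-1}$. We track a barrier $x$, initially zero, and the potential $\varphi=\operatorname{tr}(A-x)^{-1}$, initially at most $N$. Before each compression, advance $x$ by $\delta$ if $x+\delta<\lambda_{\min}(A)$ and $\operatorname{tr}(A-x-\delta)^{-1}\le1/\delta$. Otherwise, pause.

At an advancing step, (S6) with $y=x+\delta$ shows that $\varphi$ does not increase in conditional mean.

At a pause with $\varphi\le N+\sqrt N$, let $a_j$ be the eigenvalues of $(A-x)^{-1}$. Either $\delta\max_ja_j>1/2$, or $1/\delta<\varphi+2\delta\sum_ja_j^2$. In both cases $\sum_ja_j^2\ge N^{3/2}/2$. Then (S6) with $y=x$ lowers the conditional mean of $\varphi$ by at least $\sqrt N/8$.

Thus $\varphi+(\sqrt N/8)\,\#\{\text{pauses}\}$, stopped when it first exceeds $N+\sqrt N$, is a nonnegative supermartingale. With probability at least $(1+\sqrt N)^{-1}$ it never exceeds that value. There are then at most $16\sqrt N$ pauses, and the final barrier is at least $(N'-n)/N-18/\sqrt N$.

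Let $l(U)<\lambda_{\min}(U^HBU)$ be the level at which the potential equals $N+\sqrt N$. This level is monotone in $U^HBU$ and commutes with scalar shifts, so it is $2K_0$-Lipschitz in $U$. By (G3), a lower bound on $l(U)$ that holds with probability $(1+\sqrt N)^{-1}$ holds with probability $1-N^{-3}$ after subtracting $K\sqrt{\log N/N}$. ∎

We now prove the theorem. Bounds below hold w.h.p., and $o(1)$ terms tend to zero in probability.

*Step 1: removing the estimated weights.* Define $\rho$ and $h_i$ as in (3), using the true textures. Put $b_i=1/h_i$, $B=\operatorname{diag}(b_i)$ and $H=B^{-1}$. The hypotheses keep $\rho$ bounded away from one. Hence
$$b_i\le K,\qquad\langle h\rangle=1,\qquad\langle h^2\rangle=\frac1{1-c_N},\qquad\max_ih_i\le K\sqrt N.$$
Since $h_i\le1+K\xi_i/\sigma_N$, (S2) gives, for every fixed $t>0$,
$$\Big\langle\frac{h^2}{1+t\varepsilon_Nh}\Big\rangle=\frac1{1-c}+o(1). \tag{S7}$$

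By Lemma S-2, the ratios $\hat\mu/\mu_N$, $\hat\sigma/\varsigma_N$, $\hat\rho/\rho$ and $\hat h_i/h_i$ are uniformly $1+O_P(\eta_N)$. Also, $\eta_N=o(\varepsilon_N)$. The count (4) is the number of negative eigenvalues of $\hat\Sigma_M-(1-c_N-\varepsilon_N)\hat\Sigma_T$. Thus $\hat p$ lies between the numbers of negative eigenvalues of
$$Z(B-1+c_N+2\varepsilon_N)Z^H\qquad\text{and}\qquad Z(B-1+c_N+\varepsilon_N/2)Z^H.$$
By Lemma S-3, the leading $m_0\times m_0$ block of the second matrix is positive definite. This proves $\hat p\le p$.

*Step 2: the noise resolvent.* Put $\varepsilon=2\varepsilon_N$, $\lambda=1-c_N-\varepsilon$ and $D=B-\lambda I=\operatorname{diag}(d_i)$. Define
$$S=XDX^H,\qquad S_i=S-d_ix_ix_i^H,\qquad\Phi=X^HS^{-1}X.$$
With $U=X^H(XX^H)^{-1/2}$ and $B_U=U^HBU$, we have $\Phi=U(B_U-\lambda)^{-1}U^H$.

Apply Lemma S-3 to the full sample and to each sample with one column removed. With (G1), it shows that $S$ and all $S_i$ are positive definite, and that
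$$\|S^{-1}\|,\ \|S_i^{-1}\|\le\frac K{N\varepsilon},\qquad\|\Phi\|\le\frac2\varepsilon,\qquad\operatorname{tr}(B_U-\lambda-\varepsilon/2)^{-1}\le N+\sqrt N. \tag{S8}$$
In particular, $\operatorname{tr}\Phi\le N+\sqrt N$, and $\delta=\operatorname{tr}S^{-1}$ lies between two positive constants.

Put $\delta_i=x_i^HS_i^{-1}x_i$, $u_i=\delta_i^{-1}-\lambda$ and $f_i=1-d_i\Phi_{ii}$. The Sherman–Morrison formula and a trace identity give
$$\Phi_{ii}=\frac1{b_i+u_i},\qquad f_i=(\lambda+u_i)\Phi_{ii}>0,\qquad\langle f\rangle=1-\frac{m_0}N. \tag{S9}$$
Let $u=\max_iu_i$. Then $1-m_0/N\le(\lambda+u)(1+N^{-1/2})$, so $u\ge\varepsilon/2$.

The difference $S^{-1}-S_i^{-1}$ has rank at most one. By (G2) and (S8),
$$\max_i|\delta_i-\delta|\le K\sqrt{\log N}\,\|S^{-1}\|_F+o(\varepsilon). \tag{S10}$$
The right side is $o(1)$, because $\|S^{-1}\|_F^2\le K/(N\varepsilon)$.

We need a better bound on this norm. From (S9), $\Phi_{ii}\ge h_i-uh_i^2$. Convexity in $\lambda$ and (S8) give
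$$\operatorname{tr}(B_U-\lambda)^{-2}\le\frac2\varepsilon\big(N+\sqrt N-\operatorname{tr}\Phi\big)\le\frac{KNu}\varepsilon.$$
Hence $\|S^{-1}\|_F^2\le Ku/(N\varepsilon)$. Since $u\ge\varepsilon/2$ and $N\varepsilon^2\gg\log N$, the right side of (S10) is $o(u)$. We conclude that
$$u_i=u(1+o(1))\ \text{uniformly in }i,\qquad\Phi_{ii}\le h_i. \tag{S11}$$

*Step 3: two averages.* Let $\chi=\langle hf\rangle$. By (S9), $f_i+u_ih_if_i=h_i(\lambda+u_i)$. Averaging and using (S11) gives
$$\chi=1-\varepsilon/u+o(1).$$
On the other hand, (S9) and (S11) give $\chi\ge(1-o(1))\lambda\langle h^2/(1+uh)\rangle$. If $u\le t\varepsilon$ for a fixed $t$, then (S7) forces $\chi\ge1-o(1)$, contradicting the previous display. Therefore $u/\varepsilon\to\infty$ and $\chi\to1$ in probability.

Let $Q=D-D\Phi D$. Its diagonal entries are $Q_{ii}=d_if_i=(1-f_i)/\delta_i$. Since $h_id_i=1-\lambda h_i$,
$$\frac1N\operatorname{tr}Q=\frac c\delta+o(1)\ge\gamma,\qquad\frac1N\operatorname{tr}(HQ)=\langle f\rangle-\lambda\chi=o(1). \tag{S12}$$
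Moreover, (S8) and (S11) give
$$\|H^{1/2}QH^{1/2}\|_F^2\le KN+K\max_ih_i\,\|\Phi\|\sum_ih_i\Phi_{ii}\le\frac{KN^{3/2}}\varepsilon=o(N^2). \tag{S13}$$

*Step 4: the sources.* The Schur complement of $S$ in $ZDZ^H$ is $GQG^H$, and $G$ is independent of $Q$ given the textures. For $k\le r$, put
$$t_k=\frac{\theta_k\mu_N}{\rho(1+\theta_k\mu_N)}.$$
By (S1), $t_k=(1+o(1))\Delta_N(\theta_k)\sqrt{(1-c)/c}\ge1+\gamma$.

Divide row $k$ of $G$ by $\sqrt{Nt_k(1+\theta_k\mu_N)}$. Its covariance becomes
$$N^{-1}\big(H-(1-t_k^{-1})I\big)\preceq H/N.$$
By (S12), the conditional mean of the rescaled $r\times r$ block of $GQG^H$ is $\preceq-\gamma I$. By (S13), the variances of its entries tend to zero. This block is therefore negative definite w.h.p. Additivity of inertia gives at least $r$ negative eigenvalues of $ZDZ^H$, and Step 1 gives $\hat p\ge r$. ∎

## S-D. Proof of Theorem 4

We write $\mathbb P\lhd\mathbb Q$ when $\mathbb Q(E_N)\to0$ implies $\mathbb P(E_N)\to0$. This holds whenever $\log(d\mathbb P/d\mathbb Q)$ is bounded above in $\mathbb P$-probability.

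**Lemma S-4.** *Let $H=\operatorname{diag}(h_i)\succ0$, and let $\omega$ be a fixed unit vector. Suppose that $\sum_ih_i^2/\sum_ih_i\le\kappa$ and $\omega^HH\omega\le\kappa$. If $\omega'$ is the direction of a $\mathcal{CN}(0,H)$ vector, then for $0<x<1$,*
$$\mathbb P(|\omega^H\omega'|^2\ge x)\le(1-x)^{n_*},\qquad n_*=\frac{\sum_ih_i-\max_ih_i}\kappa.$$

*Proof.* The event says that a standard Gaussian quadratic form with matrix $H^{1/2}(\omega\omega^H-xI)H^{1/2}$ is nonnegative. This matrix has one positive eigenvalue, which we write as $x/\lambda$. By interlacing, the moduli of its other eigenvalues dominate the numbers $xh_i$ with the largest omitted. Integrating the exponential variable attached to the positive eigenvalue bounds the probability by $\prod'(1+\lambda h_i)^{-1}$, where the prime omits the largest $h_i$.

The eigenvalue equation and concavity give
$$x=\sum_i|\omega_i|^2\frac{\lambda h_i}{1+\lambda h_i}\le\frac{\lambda\kappa}{1+\lambda\kappa}.$$
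So $1+\lambda\kappa\ge(1-x)^{-1}$.

The function $y\mapsto\log(1+\lambda y)/y$ is convex and decreasing. Omitting the largest $h_i$ does not increase $\sum h_i^2/\sum h_i$. Jensen's inequality with weights $h_i$ therefore gives $\sum'\log(1+\lambda h_i)\ge n_*\log(1+\lambda\kappa)$. ∎

*Step 1: invariance.* Reveal the textures and divide each snapshot by $\sqrt{\tau_i}$. In this section, put
$$h_i=\frac{1+\theta_N\xi_i}{1+\theta_N\mu},\qquad H=\operatorname{diag}(h_i).$$
By (S1) and (S2),
$$\langle h\rangle=1+O_P(N^{-1/2}),\qquad\langle h^2\rangle=1+\Delta_N(\theta_N)^2+o_P(1),\qquad\max_ih_i=o_P(\sqrt N). \tag{S14}$$

Let $X$ be standard Gaussian of size $m\times N$. For a unit vector $v$, set $X_v=(I-vv^H)X+vv^HXH^{1/2}$. For invertible $A$, the data $AX$ have no source. The data $AX_v$ follow (1) with
$$C=A\Big(I-vv^H+\frac{vv^H}{1+\theta_N\mu}\Big)A^H,\qquad M\Gamma M^H=\frac{\theta_NAvv^HA^H}{1+\theta_N\mu}.$$
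They have one source, of SNR $\theta_N$. We draw $v$ from a prior chosen below, and let $A$ range over the lower triangular matrices with positive diagonal.

This group is solvable, hence amenable [19]. The Hunt–Stein theorem [18, Sec. 8.5] states that, for a dominated problem invariant under such a group, any test can be replaced by an invariant one without increasing either worst-case error. Invariant tests depend only on $(\tau,U)$, where the data are factored as $LU$, with $L$ in the group and $UU^H=I$. It suffices to prove that the law of $(\tau,U)$ under the alternative is contiguous to its null law.

*Step 2: the prior.* Under the null, $U$ is Haar and independent of $L$. The entries of $L$ are independent, with $L_{jj}^2\sim\operatorname{Gamma}(N-j+1)$ and standard complex Gaussians below the diagonal. Take $v=\tilde v/\|\tilde v\|$, where the coordinates of $\tilde v$ are independent and
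$$\tilde v_j\sim\mathcal{CN}(0,\pi_j),\qquad\pi_j=\frac{N-m}{(N-j)(N-j+1)}.$$
Reveal the coordinates of $L^H\tilde v$ in the order $j=m,\dots,1$. Condition on $L_{jj}$, and on the coordinates of $\tilde v$ and columns of $L$ with index above $j$. Coordinate $j$ is then $\mathcal{CN}(0,V_j)$, where
$$V_j=L_{jj}^2\pi_j+\sum_{k>j}|\tilde v_k|^2.$$
A telescoping sum gives $\mathbb EV_j=1$. Also, $\mathbb E(V_j-1)^4\le K/N^2$ and $\mathbb EV_j^{-2}\le K$. The expected conditional Kullback–Leibler divergence from $\mathcal{CN}(0,1)$ is therefore
$$\mathbb E(V_j-1-\log V_j)\le\mathbb E\frac{(V_j-1)^2}{V_j}\le\frac KN.$$
By the chain rule and convexity, $L^H\tilde v$ has bounded divergence from $\mathcal{CN}(0,I_m)$. Consequently, $u=L^Hv/\|L^Hv\|$ has bounded divergence from the uniform law on the sphere.

*Step 3: changes of measure.* Put $r=\|L^Hv\|$, $\omega=U^Hu$ and $s=\omega^HH^{-1}\omega$. Let $\mathbb Q$ be the null law of $(\tau,r,u,U)$. Under $\mathbb Q$, $r^2$ is Gamma$(N)$, and $\omega$ is uniform and independent of $(r,u)$.

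The alternative law $\mathbb P$ has density $(\det H)^{-1}e^{-r^2(s-1)}$ with respect to $\mathbb Q$. Let $\mathbb P'$ have instead the density
$$\psi(\omega)=(\det H)^{-1}s^{-N}.$$
This is the density of the direction of a $\mathcal{CN}(0,H)$ vector with respect to the uniform law.

Under $\mathbb P$, $r^2s$ is Gamma$(N)$, and (S14) gives $s=1+O_P(N^{-1/2})$. Hence
$$\log\frac{d\mathbb P}{d\mathbb P'}=N\Big(\log s-1+\frac1s\Big)-(r^2s-N)\Big(1-\frac1s\Big)=O_P(1),$$
so $\mathbb P\lhd\mathbb P'$.

Discard $r$. Let $\mathbb P''$ be obtained from $\mathbb P'$ by making $u$ uniform, while keeping the conditional law of $(\tau,U)$ given $u$. Under $\mathbb P'$, the marginal law of $u$ is that of Step 2. The bounded divergence gives $\mathbb P'\lhd\mathbb P''$.

*Step 4: second moment.* Fix $\kappa$ with
$$\limsup\big(1+\Delta_N(\theta_N)^2\big)<\kappa<\frac1{1-c}.$$
By (S14), the event $\mathcal E=\{\omega^HH\omega\le\kappa\}$ holds w.h.p. under $\mathbb P''$. Restricted to $\mathcal E$, the law of $U$ given $\tau$ has density
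$$\Lambda(U)=\int(\psi1_{\mathcal E})(U^Hu)\,du$$
with respect to Haar measure.

For independent uniform $u,u'$, the pair $(U^Hu,U^Hu')$ is unitarily invariant, and its squared overlap is Beta$(1,m-1)$. For two independent uniform vectors in $\mathbb C^N$, the squared overlap is Beta$(1,N-1)$. Taking the ratio of these densities gives
$$\mathbb E_0[\Lambda^2\mid\tau]\le\frac{m-1}{N-1}\,\mathbb E\Big[(1-|\omega^H\omega'|^2)^{-(N-m)};\ \omega\in\mathcal E\Big],$$
where $\omega,\omega'$ are now independent with density $\psi$.

W.h.p. the textures satisfy the hypothesis of Lemma S-4, with $n_*/N\to1/\kappa>1-c$. The expectation is then at most $n_*/(n_*-N+m)$, which is bounded. By Cauchy–Schwarz, $\mathbb P''\lhd\mathbb Q$ on $(\tau,U)$.

Combining the three contiguity relations shows that the two errors cannot both vanish along any subsequence. ∎

## S-E. Proofs of Proposition 1 and Remark 1

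For part 1 of the proposition, $Z$ differs from a standard Gaussian matrix by a term of squared Frobenius norm $O_P(\theta_1\sum_i\xi_i)=o_P(N)$. Hence $\|ZZ^H\|/N\to(1+\sqrt c)^2$ in probability. Lemma S-2 gives $\sum_ie_i=o_P(N)$, so $\operatorname{tr}(ZWZ^H)\ge(1-o_P(1))mN$. The claim follows from $ZWZ^H\preceq ZZ^H$.

For part 2, reveal the textures and the standardized amplitudes. The Kullback–Leibler divergence from pure noise is $\mathcal I=\theta_1\sum_i\xi_i|s_i|^2=o_P(m)$. If $\hat v$ were independent of $v$, the event $|\hat v^Hv|^2\ge x$ would have probability $(1-x)^{m-1}$. By Fano's inequality, its actual conditional probability is at most
$$\frac{\mathcal I+\log2}{(m-1)\log(1/(1-x))}=o_P(1).$$

For Remark 1, Lemma S-2 and (S1) give $\hat\sigma/\hat\mu=O_P(\sqrt{\log N})$ in cases (B) and (L). In case (H), the same lemma gives $\hat\mu\le\langle\xi\rangle$ and $\hat\sigma^2+\hat\mu^2\ge\xi_{(n_0+1)}^2/(4N)$. By (H1) and (H2), $\hat\sigma/\hat\mu$ exceeds a positive power of $N$ w.h.p. ∎
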